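# An Elementary Proof of the Training Set Bound for the Kernelized Spatial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *kernelized spatial depth* (KSD) measures how central an observation is in a data set, and observations of small depth can be flagged as outliers. The main theorem of Chen, Dang, Peng, and Bart bounds the false alarm probability of this detector using only its training sample. Their proof applies McDiarmid's inequality twice, and the standard stability argument applies it once. In this article, we prove the theorem without invoking any concentration inequality. Exchanging one training observation with a new one shows that the tail probability $q$ of the leave-one-out estimation error satisfies $q(u+c)\le(1-u)q(u)$ for an explicit step size $c$. The theorem follows by induction. The proof is self-contained and involves neither martingales nor moment generating functions. It covers the whole original range of parameters and lowers the coefficient $1+4/b$ to $2\sqrt{1+4/b}$, where $b$ is the width of the detector's transition.

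**Index Terms**

Outlier detection, spatial depth, kernel method, false alarm probability, algorithmic stability, exchangeable pair.

## I. INTRODUCTION

The user of an outlier detector needs to know how often it will reject normal data. This can be estimated on held-out observations, which gives a *test set bound*, or on the observations that built the detector, which gives a *training set bound*. The first problem concerns an average of conditionally independent terms. The second is harder because every term depends on the whole sample.

Chen et al. [5] introduced the KSD, a kernel version of the spatial depth [12], and obtained bounds of both kinds. Sguera et al. [13] carried the test set bound over to functional data. Our subject is the training set bound, Theorem 1 of [5]. Two lines of earlier work bear on its proof.

### A. The Training Set Bound as a Stability Problem

One observation has little influence on the depth of any other point. Chen et al. [5] exploited this by splitting the estimation error into three parts. They bounded one part deterministically and the other two by McDiarmid's inequality [9]. Bousquet and Elisseeff [2] had treated general uniformly stable algorithms by bounding the mean of the error and applying McDiarmid's inequality once. Their argument, adapted to the KSD, is the simplest earlier route to the theorem that we know.

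Feldman and Vondrák [6] showed that a $[0,1]$-valued loss with uniform stability $\gamma$ on $\ell$ observations has estimation error at most $8\sqrt{(2\gamma+1/\ell)\ln(8/\delta)}$ with probability at least $1-\delta$. They select one of many independent samples by a differentially private mechanism, and then exchange a training observation with a new one inside the resulting weighted expectation. Feldman and Vondrák [7] and Bousquet et al. [3] later obtained nearly optimal rates, and Nguyen-Cung and Nguyen [10], [11] removed the last logarithmic factor. These sharper rates take considerably longer to prove.

### B. Concentration as a Coupling Problem

A tail bound can also come from comparing a random variable with a slightly perturbed version of it. Chatterjee [4] used Stein's exchangeable pairs to derive differential inequalities for moment generating functions. Ghosh and Goldstein [8] did the same with bounded size bias couplings. Arratia and Baxendale [1, Lemma 2.1] observed that a bounded size bias coupling directly relates the tail probabilities at two neighboring levels, and that this relation can be iterated.

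### C. An Overview of the Proposed Proof

The standard proof computes the mean of the error and leaves its tail to McDiarmid's inequality. We show that the computation of the mean, when restricted to the event that the error exceeds a given level, already controls the tail. This has two consequences.

- *A simpler proof.* The probabilistic part of the argument is one exchange of two observations followed by an induction. No result of [5] or of any other reference is assumed.
- *A smaller bound.* The inequality we obtain is stronger than that of [5] for every $b\in(0,1]$.

Several ingredients are borrowed. The sensitivity estimates, which we rederive, are essentially those of [5], arranged in the leave-one-out manner of [2]. The exchange identity is of the kind used in [4] and [6]. Testing a coupling against an indicator and iterating is the idea of [1]. The square-root dependence on stability is due to [6]. Our contribution is the tail recursion for the leave-one-out error and the short proof that it gives.

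### D. Outline of the Paper

Section II defines the depth and the detector. Section III states the bounds. Section IV compares the proof with earlier ones, and Section V concludes. The Appendix contains the complete proofs.

## II. THE KERNELIZED SPATIAL DEPTH AND OUTLIER DETECTION

Let $\kappa$ be a measurable positive definite kernel on $\mathbb{R}^n$, with a feature map $\phi$ into a Hilbert space. The spatial sign is $S(\mathbf{v})=\mathbf{v}/\|\mathbf{v}\|$ for $\mathbf{v}\ne\mathbf{0}$, and $S(\mathbf{0})=\mathbf{0}$. For a sample $\mathcal{X}=(\mathbf{x}_1,\ldots,\mathbf{x}_\ell)$ with $\ell\ge2$, write

$$\mathbf{s}_j(\mathbf{x})=S(\phi(\mathbf{x}_j)-\phi(\mathbf{x})).$$

Thus $\|\mathbf{s}_j(\mathbf{x})\|\le1$ and $\mathbf{s}_j(\mathbf{x}_j)=\mathbf{0}$. The KSD is

$$D_\kappa(\mathbf{x},\mathcal{X})=1-\frac{1}{N(\mathbf{x})}\Bigg\|\sum_{j=1}^{\ell}\mathbf{s}_j(\mathbf{x})\Bigg\|, \tag{1}$$

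where the normalizer $N(\mathbf{x})$, written $|\mathcal{X}\cup\{\mathbf{x}\}|-1$ in [5], is $\ell-1$ for a training observation and $\ell$ for a new one. Repeated values are counted with multiplicity, as in the proof in [5]. If a new observation ties with a training observation, either normalizer may be used, since we need only $N(\mathbf{x})\ge\ell-1$ there.

Given a threshold $t\in[0,1]$ and a width $b\in(0,1]$, the detector of [5] is

$$g_\kappa(\mathbf{x},\mathcal{X})=\psi(D_\kappa(\mathbf{x},\mathcal{X})),\qquad \psi(d)=\min\Big\{1,\max\Big\{0,\frac{t+b-d}{b}\Big\}\Big\}. \tag{2}$$

The function $\psi$ takes values in $[0,1]$, is nonincreasing, and has Lipschitz constant $1/b$. An observation is flagged when $g_\kappa=1$. The *false alarm probability* $P_{FA}(g_\kappa)$ is the probability, given $\mathcal{X}$, of flagging a new observation from the distribution $F_{good}$ of normal data.

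## III. BOUNDS ON THE FALSE ALARM PROBABILITY

Throughout, $\kappa$, $t$, and $b$ are fixed before the sample is drawn. We write $\mathbb{E}_{F|\mathcal{X}}$ for the expectation over a new observation $\mathbf{x}$ from $F$ with $\mathcal{X}$ held fixed.

### A. One-Class Learning Problem

When all training observations are normal, we have $F=F_{good}$ and $P_{FA}(g_\kappa)\le\mathbb{E}_{F|\mathcal{X}}[g_\kappa(\mathbf{x},\mathcal{X})]$. It therefore suffices to bound this expectation.

**Theorem 1:** *Suppose that $\mathbf{x}_1,\ldots,\mathbf{x}_\ell$ are drawn independently from an arbitrary distribution $F$ on $\mathbb{R}^n$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, the detector (2) satisfies*

$$\mathbb{E}_{F|\mathcal{X}}[g_\kappa(\mathbf{x},\mathcal{X})]\le\frac1\ell\sum_{i=1}^{\ell}g_\kappa(\mathbf{x}_i,\mathcal{X})+\frac{2}{\ell b}+2\sqrt{1+\frac4b}\,\sqrt{\frac{\ln(2/\delta)}{2\ell}}, \tag{3}$$

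*and hence also*

$$\mathbb{E}_{F|\mathcal{X}}[g_\kappa(\mathbf{x},\mathcal{X})]\le\frac1\ell\sum_{i=1}^{\ell}g_\kappa(\mathbf{x}_i,\mathcal{X})+\frac{2}{\ell b}+\Big(1+\frac4b\Big)\sqrt{\frac{\ln(2/\delta)}{2\ell}}. \tag{4}$$

Inequality (4) is Theorem 1 of [5], with the same constants. Nothing is lost by assuming $\ell\ge2$ and $b>0$, because the right-hand side exceeds $1$ when $\ell=1$ and is infinite when $b=0$.

The proof, which is in the Appendix, compares the estimation error with a leave-one-out error $W$. Replacing one observation moves $W$ by at most $c=(1+4/b)/\ell$. Each term of $W$ has mean zero, because a left-out observation and a new one are interchangeable. On the event $\{W>u\}$, this cancellation can fail only if the exchange carries $W$ across the level $u$, which requires $u<W\le u+c$. Since $W$ exceeds $u$ throughout the event, at least a fraction $u$ of the event's probability must lie in this strip. The tail therefore shrinks by a factor of $1-u$ or better over a step of length $c$.

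### B. Missing Label Problem

The reduction in [5, Theorem 3] transfers the bound to a contaminated sample. Its one-line proof is repeated in the Appendix.

**Theorem 2:** *Suppose that $F=(1-\alpha)F_{good}+\alpha F_{outlier}$ with $0\le\alpha\le r<1$. With probability at least $1-\delta$, $P_{FA}(g_\kappa)$ is at most the right-hand side of (3) divided by $1-r$.*

## IV. A COMPARISON OF THE RECURSION AND EARLIER PROOFS

- *The three-part decomposition is unnecessary.* The proof in [5] requires two bounded difference estimates, two applications of McDiarmid's inequality, and a union bound. We work with one random variable and one such estimate. This first saving is also available from the method of [2].

- *The remaining concentration inequality is unnecessary.* The method of [2] would compute $c$, verify $\mathbb{E}W=0$, and invoke McDiarmid's inequality. The usual proof of that inequality constructs a Doob martingale, bounds the conditional ranges of its increments, proves Hoeffding's lemma, multiplies conditional exponential moments, and optimizes a Chernoff bound. We keep the computation of $c$ and insert an indicator into the verification of $\mathbb{E}W=0$. Those five steps are then replaced by $1-u\le e^{-u}$ and an induction.

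- *The recursion does not reprove McDiarmid's inequality.* That inequality gives the exponent $2u^2/(\ell c^2)$, while the recursion gives $u^2/(2c)$. The latter is larger when $\ell c>4$, and here $\ell c\ge5$. The gain comes from a fact that the bounded difference method discards: $W$ is an average of bounded terms, each centered given the other observations.

- *The square-root rate needs no auxiliary construction.* The argument of [6] needs many copies of the sample, a private selection rule, and a conversion from expected maxima to tails. Its constants are also too large to give (4) for all $b$, for instance at $b=1$. The recursion reaches the same rate with one sample and one extra observation. For $\ell=10{,}000$ and $b=\delta=0.05$, the terms added to the training average total about $1.10$ in (4) and about $0.25$ in (3).

## V. CONCLUSIONS AND FUTURE WORK

We have derived the training set bound of Chen et al. from the triangle inequality, one exchange of observations, and an induction, and have lowered its coefficient in the process. Two limitations remain.

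- Like the original theorem, Theorem 1 concerns a fixed detector. Choosing $\kappa$, $t$, or $b$ from the training data requires a further argument, such as a union bound over a finite list of candidates.
- The bound is not of optimal order as $b\to0$. At fixed confidence, the deeper results of [10], [11] give an error of order $1/(\ell b)+1/\sqrt{\ell}$.

A natural question is whether a similarly short recursion can reach that order.

## APPENDIX

We first prove the tail bound and then apply it to the detector.

**Lemma 1:** *Let $\mathbf{x}_1,\ldots,\mathbf{x}_\ell$ be independent with common distribution $F$. For each $i$, let $h_i(\mathbf{x})\in[0,1]$ be a measurable function of $\mathbf{x}$ and of the observations other than $\mathbf{x}_i$. Suppose that replacing any one observation changes*

$$W=\frac1\ell\sum_{i=1}^{\ell}\left(\int h_i\,dF-h_i(\mathbf{x}_i)\right) \tag{5}$$

*by at most $c>0$. Then $\Pr(W>u)\le2e^{-u^2/(2c)}$ for all $u\ge0$.*

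**Proof:** Put $q(u)=\Pr(W>u)$. Draw $\mathbf{x}$ from $F$ independently of the sample, and let $W_i$ be the value of $W$ when $\mathbf{x}_i$ is replaced by $\mathbf{x}$. Exchanging $\mathbf{x}_i$ and $\mathbf{x}$ preserves both the joint distribution and the function $h_i$, so

$$\mathbb{E}\big[h_i(\mathbf{x}_i)\mathbf{1}_{\{W>u\}}\big]=\mathbb{E}\big[h_i(\mathbf{x})\mathbf{1}_{\{W_i>u\}}\big].$$

Since $\int h_i\,dF$ is the conditional mean of $h_i(\mathbf{x})$ given the sample, it follows that

$$u\,q(u)\le\mathbb{E}\big[W\mathbf{1}_{\{W>u\}}\big]=\frac1\ell\sum_{i=1}^{\ell}\mathbb{E}\Big[h_i(\mathbf{x})\big(\mathbf{1}_{\{W>u\}}-\mathbf{1}_{\{W_i>u\}}\big)\Big]\le q(u)-q(u+c). \tag{6}$$

The last step holds because each integrand is at most $1$ and is positive only if $W_i\le u<W$, which forces $u<W\le u+c$. Rearranging (6) gives

$$q(u+c)\le(1-u)\,q(u)\le e^{-u}q(u).$$

The function $p(u)=e^{u/2-u^2/(2c)}$ satisfies $p(u+c)=e^{-u}p(u)$, and $p\ge1\ge q$ on $[0,c]$. By induction in steps of $c$, we have $q\le p$ on $[0,\infty)$. This proves the claim for $u\le1$, where $e^{u/2}<2$. For $u>1$, we have $q(u)=0$ because $W\le1$. □

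**Proof of Theorem 1:** Define $W$ by (5), using the leave-one-out detectors

$$h_i(\mathbf{x})=\psi\Bigg(1-\frac{1}{\ell-1}\Bigg\|\sum_{j\ne i}\mathbf{s}_j(\mathbf{x})\Bigg\|\Bigg).$$

Since $\mathbf{s}_i(\mathbf{x}_i)=\mathbf{0}$, we have $h_i(\mathbf{x}_i)=g_\kappa(\mathbf{x}_i,\mathcal{X})$. For any $\mathbf{x}$, the triangle inequality and $N(\mathbf{x})\ge\ell-1\ge\ell/2$ give

$$\frac{1}{N(\mathbf{x})}\Bigg\|\sum_{j=1}^{\ell}\mathbf{s}_j(\mathbf{x})\Bigg\|\le\frac{1}{\ell-1}\Bigg\|\sum_{j\ne i}\mathbf{s}_j(\mathbf{x})\Bigg\|+\frac2\ell .$$

As $\psi$ is nonincreasing and $1/b$-Lipschitz, $g_\kappa(\mathbf{x},\mathcal{X})\le h_i(\mathbf{x})+2/(\ell b)$. Integrating over $\mathbf{x}$ and averaging over $i$, we obtain

$$\mathbb{E}_{F|\mathcal{X}}[g_\kappa(\mathbf{x},\mathcal{X})]-\frac1\ell\sum_{i=1}^{\ell}g_\kappa(\mathbf{x}_i,\mathcal{X})\le\frac{2}{\ell b}+W. \tag{7}$$

Now replace one observation $\mathbf{x}_k$. The function $h_k$ is unchanged, so the $k$th summand in (5) moves by at most $1$. For $i\ne k$, one vector in the definition of $h_i$ moves by at most $2$. Hence $h_i$ moves by at most $2/((\ell-1)b)$ at every point, and the $i$th summand moves by at most $4/((\ell-1)b)$. Adding these changes and dividing by $\ell$ shows that Lemma 1 applies with $c=(1+4/b)/\ell$. With probability at least $1-\delta$, therefore,

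$$W\le\sqrt{2c\ln(2/\delta)}=2\sqrt{1+\frac4b}\,\sqrt{\frac{\ln(2/\delta)}{2\ell}}.$$

Together with (7), this gives (3). Finally, $2\sqrt a\le a$ for $a=1+4/b\ge5$, which gives (4). □

**Proof of Theorem 2:** Because $g_\kappa\ge0$, and $g_\kappa=1$ on flagged observations,

$$(1-r)P_{FA}(g_\kappa)\le(1-\alpha)\,\mathbb{E}_{F_{good}|\mathcal{X}}[g_\kappa(\mathbf{x},\mathcal{X})]\le\mathbb{E}_{F|\mathcal{X}}[g_\kappa(\mathbf{x},\mathcal{X})].$$

Apply (3) to the last expression. □
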